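# Exact Distortion Distribution of Optimally Matched Poisson Spike Trains under Convex Timing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Objective:* A light-driven neuron needs a charging time $\tau$ for each spike, so it cannot reproduce a Poisson target exactly. This paper finds the distortion of the best feasible train when the target is known in advance, no spike is skipped, and timing errors incur a convex cost.

*Methods:* The optimal train is divided into bursts. A cyclic rotation turns the errors within each burst into a random walk bridge.

*Results:* The joint law of all timing errors is derived for every sequence length and every target rate $\lambda$. For stationary trains with load $\rho=\lambda\tau<1$, the optimal burst distortions have the same law as if every burst of the usual delay rule were shifted to its own best position, with collisions ignored. The minimum mean square timing error is $\tau^2\rho(2-\rho)/(12(1-\rho)^2)$. Formulas are also given for the error distribution, the minimum mean absolute error, and the asymptotic variance of the total distortion.

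*Conclusion:* As $\rho\to1$, optimal stimulation multiplies the delay rule's mean square error by $1/6$, or its mean absolute error by $1-2/\pi$. Both limits hold for every renewal target whose intervals have finite, nonzero variance.

*Significance:* Within this model, the results give the exact limits on timing accuracy over all stimulation strategies that keep every spike.

## I. Introduction

Neurons communicate through the timing of their spikes, and shifts of about a millisecond can change an animal's behavior [1]. Optogenetics lets an experimenter prescribe this timing with light [2]. However, each spike takes time to charge, so spikes that are prescribed too close together must be moved. It is natural to ask how far they must move.

Noel, Makrakis, and Eckford [3] formulated this question for an integrate-and-fire neuron with charging time $\tau$ and a Poisson target $u_1<u_2<\cdots$. They generated spikes with the *delay rule*

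$$v_1=u_1,\qquad v_i=\max\{u_i,\;v_{i-1}+\tau\},\tag{1}$$

and approximated the mean and distribution of the distortion at low target rates. Since the target is known in advance, spikes can also be fired early, and (1) need not be the best choice. The problem of finding the closest feasible train was posed in [3, Eq. (5)] and left open.

When all spikes are kept and the cost is convex, the closest train to a *given* target can be computed by isotonic regression [4], [5]. The difficulty is to find its statistics. Rule (1) is an M/D/1 queue, whose delays form a Markov chain [6]. In contrast, an optimal firing time depends on both the past and the future of the target, in a way that changes with the cost.

The closest exact results concern the squared error. In that case, tightly packed runs of spikes correspond to clusters of sticky gravitating particles, whose statistics were studied in [7]–[9]. Related results describe the shocks of the Burgers equation with one-sided Lévy initial data [10], [11]. For many rules that spread randomly placed masses around a circle, the law of the occupied set is known not to depend on the rule [12]. These results describe where the mass ends up. To measure distortion, we need to know how far each spike has moved. We are not aware of an earlier determination of this law for general convex costs.

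Our main result can be stated as follows. Apply rule (1) and divide its output into *bursts*, i.e., maximal runs of spikes spaced exactly $\tau$ apart. Slide each burst rigidly to the position that minimizes its own cost, and ignore any collisions. The outcome is generally not a feasible train. Nevertheless, for a stationary Poisson target, *its burst sizes and burst costs have exactly the same joint law as those of the optimal feasible train.* Specifically, our contributions are these:

1. We derive the joint law of the optimal timing errors for every convex cost, sequence length, and Poisson rate (Theorem 1). Below saturation, we deduce the identity above (Theorem 2). Both results extend to random charging times that are known in advance.
2. Below saturation, we derive the distribution and mean cost of a single error (Theorem 3). For costs of polynomial growth, we prove a normal limit for the total distortion and give its variance (Theorem 4). These results also cover the long-kernel limit of the filter-based metric in [3] (Proposition 1).
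3. We find the limiting squared and absolute distortion near saturation for every renewal target with finite, nonzero interval variance (Theorem 5).

Our use of cyclic rotations descends from Spitzer's lemma [13] and its application to concave majorants [14], which corresponds to least-squares isotonic regression of independent data. Here the data are the positions of a random walk and the convex cost is arbitrary. We do not treat skipped spikes or filter kernels of fixed length.

Section II gives the model. Section III derives the law of the optimal train, and Section IV applies it to particular metrics. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

We use the continuous-time model of [3], writing $\tau$ for the charging time denoted there by $t_{\min}$. We make the following assumptions:

1. Each spike requires $\tau$ seconds of light. A train $\vec v$ is *feasible* if $v_{i+1}-v_i\ge\tau$ for all $i$.
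2. The target $\vec u=(u_1,\dots,u_M)$ is known in advance, and stimulation may begin at any time. Each target spike receives one generated spike, with timing error $e_i=v_i-u_i$.
3. The *cost* $\varphi:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous, and finite on $[0,\infty)$, with $\varphi(0)=0$.

The minimum distortion is

$$d_M=\min_{\vec v\ \text{feasible}}\ \sum_{i=1}^M\varphi(v_i-u_i).\tag{2}$$

If several trains attain (2), then the *optimal train* is the one with the least $\sum_i e_i^2$. The delay rule is itself optimal for the cost that equals $e$ when $e\ge0$ and $\infty$ when $e<0$. This is because (1) is the coordinatewise smallest feasible train with $\vec v\ge\vec u$.

It is convenient to subtract the accumulated charging time. Define

$$s_i=u_i-i\tau,\qquad w_i=v_i-i\tau,\qquad \xi_i=s_{i+1}-s_i.$$

Then $e_i=w_i-s_i$, and feasibility means that $w$ is nondecreasing. A burst is a maximal run of indices on which $w$ is constant, so it is produced by one uninterrupted light pulse. The jump of $w$ between two bursts is the *dark time* between the pulses.

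Our exact results use the following condition.

**Condition (E).** The $\xi_i$ are independent and identically distributed (i.i.d.), with a density $f$ satisfying $f(x)=\alpha e^{-\lambda x}$ for all $x\ge0$, where $\alpha,\lambda>0$.

A Poisson target of rate $\lambda$ and load $\rho=\lambda\tau$ has

$$f(x)=\lambda e^{-\rho}e^{-\lambda x},\qquad x\ge-\tau,\tag{3}$$

so it satisfies (E). The condition also allows the interval density to be arbitrary below $\tau$. Furthermore, it holds for a Poisson target with i.i.d. charging times that are independent of the target and known in advance, once $i\tau$ is replaced by their cumulative sum.

## III. Distribution of the Optimal Train

In this section, we first establish deterministic properties of bursts. We then derive their law for finite sequences and for stationary sequences.

### A. Structure of a Burst

For a finite list $A=(s_1,\dots,s_k)$, let

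$$F(w)=\sum_i\Phi(w_i-s_i),\qquad \Phi(e)=\big(\varphi(e),\,e^2\big),$$

where pairs are compared lexicographically. The *fit* of $A$ is the nondecreasing $w$ that minimizes $F$. The *center* $c(A)$ is the constant that minimizes $F$.

Both minimizers exist and are unique. Indeed, the constant $\max_i s_i$ has finite cost, and clipping to $[\min_i s_i,\max_i s_i]$ increases neither component of $F$. Lower semicontinuity then gives existence. The midpoint of two distinct minimizers would have a smaller $F$, which gives uniqueness.

The center does not depend on the order of the list, and the center of a single number is that number. Adding a constant to the list adds that constant to the fit and to the center. We call $A$ *rigid* if its fit is constant, in which case the fit equals $c(A)$. We write $AB$ for the concatenation of two lists.

**Lemma 1.**

(a) *If the fits of $A$ and $B$ together form a nondecreasing sequence, then they form the fit of $AB$. Conversely, if the fit of $AB$ increases strictly at the junction, then its two parts are the fits of $A$ and $B$.*

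(b) *If $AB$ is rigid, then $c(A)\ge c(AB)\ge c(B)$. In particular, a rigid list has a nonpositive first error and a nonnegative last error.*

(c) *If $A$ and $B$ are rigid and $c(A)\ge c(B)$, then $AB$ is rigid.*

(d) *The fit of $AB$ lies between the smallest and largest values taken by the fits of $A$ and $B$.*

(e) *Changing each entry of a list by at most $\eta$ changes its center, and each entry of its fit, by at most $\eta$.*

*Proof.* We use one consequence of convexity repeatedly. If $x'$ and $y'$ lie between $x$ and $y$, and $x'+y'=x+y$, then

$$\Phi(x')+\Phi(y')\le\Phi(x)+\Phi(y).\tag{4}$$

(a) The two separate fits minimize $F$ when the constraint at the junction is removed. They are therefore optimal whenever they satisfy it. Conversely, suppose that this constraint is slack and that one part differs from its separate fit. Moving that part slightly toward its separate fit preserves feasibility and lowers $F$.

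(b) If $c(A)<c(AB)$, then lowering the fit on $A$ to $c(A)$ is feasible and lowers $F$. The argument for $B$ is symmetric. For the last assertion, take $A$ or $B$ to be a single entry.

(c) We first show that the fit of $AB$ is constant on $A$. Suppose that its restriction $w$ to $A$ is not constant. Let $c=c(A)$, and let $c'$ be the point of $[\min w,\max w]$ nearest to $c$. Replacing $w$ by the constant $c'$ preserves feasibility. If $c'=c$, then this lowers $F$ because $A$ is rigid.

Otherwise, put $w'=w+c-c'$. Both $c'$ and $w'_i$ lie between $c$ and $w_i$, so (4) gives, on $A$,

$$F(c')+F(w')\le F(c)+F(w).$$

Since $w'$ is nondecreasing and not constant, $F(w')>F(c)$. Hence $F(c')<F(w)$, which is again a contradiction.

The same argument shows that the fit is constant on $B$. If the two constants differed, then (a) would give $c(A)<c(B)$.

(d) Start with the bursts of $A$ and of $B$, which are rigid by (a). Merge two adjacent blocks whenever the left center is at least the right center. By (c) and (b), the merged block is rigid and its center lies between the two previous centers. When no merger remains, (a) shows that we have the fit of $AB$.

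(e) Let $s\le s'$ coordinatewise, with fits $w$ and $w'$. By (4),

$$F_s(w\wedge w')+F_{s'}(w\vee w')\le F_s(w)+F_{s'}(w').$$

Uniqueness gives $w\wedge w'=w$, so the fit preserves order. The claim follows by comparison with $s-\eta$ and $s+\eta$. The same proof applies to centers. ∎

By Lemma 1(a), *a partition into consecutive blocks is the burst partition if and only if every block is rigid and the centers strictly increase.*

Which lists are rigid depends on $\varphi$. The next lemma removes this dependence up to rotation. Its proof adapts a standard argument for Lyndon words [15].

**Lemma 2.** *For Lebesgue-almost every list in $\mathbb R^k$, exactly one of its $k$ cyclic rotations is rigid.*

*Proof.* For almost every list, any two disjoint nonempty sets of entries have different centers. This follows from Fubini's theorem, since translating one set translates its center and leaves the other center fixed. Consider such a list.

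Place its entries around a circle as $k$ rigid blocks. While at least two blocks remain, their centers cannot increase all the way around the circle. Thus, some block has a larger center than its successor, and Lemma 1(c) merges the two into a rigid block. The final block is a rigid rotation.

Two different rotations can be written as $AB$ and $BA$. If both were rigid, then Lemma 1(b) would give $c(A)=c(B)$, which we have excluded. ∎

### B. Finite Sequences

The *shape* of a list $(s_1,\dots,s_k)$ is its vector of cyclic increments,

$$\zeta=(s_2-s_1,\ \dots,\ s_k-s_{k-1},\ s_1-s_k).$$

It belongs to $H_k=\{\zeta\in\mathbb R^k:\sum_i\zeta_i=0\}$ and determines the list up to translation. In particular, the shape of a burst determines its errors. We call $\zeta_k$ the *closing increment*.

Under (E), define

$$\nu_k(d\zeta)=\prod_{i=1}^k f(\zeta_i)\;d\zeta_1\cdots d\zeta_{k-1},\qquad \beta_k=\frac{\nu_k(H_k)}{\lambda k},\tag{5}$$

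where $\nu_1$ is a point mass of size $\alpha$. The measure $\nu_k$ is invariant under cyclic rotation. The exceptional set in Lemma 2 is invariant under translation of the list, so it gives a $\nu_k$-null set of shapes. Thus, the rigid shapes carry exactly a fraction $1/k$ of $\nu_k$.

By Lemma 1(b), a rigid shape has

$$\zeta_k=e_{\rm last}-e_{\rm first}\ge0.\tag{6}$$

Hence $f(\zeta_k)\le\alpha$ for rigid shapes, which shows that $\beta_k\le\alpha/\lambda$ is finite.

When $\beta_k>0$, let $P_k$ be $\nu_k$ normalized to a probability. This is the law of a *bridge*, i.e., $k$ steps of the walk conditioned to sum to zero. Let $Q_k$ be the law of its unique rigid rotation. Then

$$\nu_k\big|_{\rm rigid}=\lambda\beta_kQ_k.\tag{7}$$

Neither $\beta_k$ nor $P_k$ depends on $\varphi$.

**Theorem 1.** *Assume (E), and fix any cost $\varphi$ and any $M\ge1$. For $k_1+\dots+k_r=M$, the probability that the optimal train has bursts of sizes $k_1,\dots,k_r$, shapes in $d\zeta^1,\dots,d\zeta^r$, and dark times in $dy_1,\dots,dy_{r-1}$ is*

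$$\frac{\lambda}{\alpha}\,e^{\lambda(e_M-e_1)}\ \prod_{b=1}^{r}\beta_{k_b}Q_{k_b}(d\zeta^b)\ \prod_{b=1}^{r-1}\lambda e^{-\lambda y_b}\,dy_b,\qquad y_b>0.\tag{8}$$

*Proof.* Fix the block sizes. The blocks are the bursts exactly when their shapes are rigid and all differences $y_b$ between consecutive centers are positive. If block $b$ ends at index $j$, then the increment that connects it to the next block is

$$\xi_j=y_b+e_j-e_{j+1}.\tag{9}$$

The errors in (9) depend only on increments inside the blocks. Replacing each connecting increment by $y_b$ is therefore a change of variables that preserves Lebesgue measure.

By Lemma 1(b), $e_j\ge0\ge e_{j+1}$. Thus, (9) is positive, and its density is $\alpha e^{-\lambda\xi_j}$. Multiplying these densities and using (6), we obtain

$$\prod_{j\ \rm connecting}f(\xi_j)=\frac1\alpha\,e^{\lambda(e_M-e_1)}\prod_{b=1}^{r}f(\zeta^b_{k_b})\prod_{b=1}^{r-1}e^{-\lambda y_b}.$$

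The right side supplies the density of the closing increment of every block. Together with the densities of the internal increments, these form the measures $\nu_{k_b}$ restricted to rigid shapes. Substituting (7) gives (8). ∎

The only factor in (8) that departs from independent bursts of total size $M$ involves the first and last errors. We next show that it cancels in a stationary sequence.

### C. Stationary Sequences

Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. with finite positive mean. For a Poisson target, this means $\rho<1$. Call $j$ a *separator* if

$$\sup_{i\le j}s_i<\inf_{i>j}s_i.$$

The events $\{s_i\le s_0\text{ for all }i\le0\}$, $\{\xi_0>0\}$, and $\{s_i\ge s_1\text{ for all }i\ge1\}$ are independent, and each has positive probability. By ergodicity, separators almost surely divide $\mathbb Z$ into finite *pieces*.

A fit lies within the range of its list. By Lemma 1(a), the fit on any finite interval is therefore obtained by fitting its intersection with each piece separately. As finite intervals increase to a half-line or to $\mathbb Z$, the fit at each index is eventually constant. This defines the fit on infinite intervals, and Lemma 1(a) remains valid for them. The fit on $\mathbb Z$ is the *stationary optimal train*. Its errors $(e_i)$ form a stationary sequence.

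**Theorem 2.** *Assume (E) with finite positive mean, and fix any cost $\varphi$. Then $\sum_k\beta_k=1$, and a burst starts at spike 1 with probability $\kappa=1/\sum_kk\beta_k$. Conditioned on this event, the following hold.*

(a) *The successive bursts and dark times are independent. Each dark time is exponential with rate $\lambda$. Each burst has size $k$ with probability $\beta_k$, and then has shape law $Q_k$.*

(b) *Let $K_b$ and $Y_b$ be the size and total cost of burst $b$. The pairs $(K_b,Y_b)$ are i.i.d. with the law of*

$$\Big(K,\ \min_{c\in\mathbb R}\sum_{i=1}^K\varphi(W_i-c)\Big),\tag{10}$$

*where $W_1,\dots,W_K$ are the delays in one burst of rule (1).*

*Proof.* Fit the three intervals $(-\infty,0]$, $[1,M]$, and $[M+1,\infty)$ separately. Let $X$ be the last error of the left fit and $-X'$ the first error of the right fit. Let $e_1$ and $e_M$ refer to the middle fit. By Lemma 1(b), the numbers $X$, $X'$, $-e_1$, and $e_M$ are nonnegative. The variables $X$, $X'$, $\xi_0$, $\xi_M$, and the vector $(\xi_1,\dots,\xi_{M-1})$ are independent.

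By Lemma 1(a), bursts of the stationary train start at both $1$ and $M+1$ exactly when

$$\xi_0>X-e_1\qquad\text{and}\qquad \xi_M>e_M+X'.$$

In that case, the stationary fit agrees with the middle fit on $[1,M]$. Given the middle increments, (E) shows that this event has probability

$$\Big(\frac\alpha\lambda\Big)^2\,\mathbf E[e^{-\lambda X}]\,\mathbf E[e^{-\lambda X'}]\;e^{-\lambda(e_M-e_1)}.$$

Multiplication by (8) cancels the dependence on $e_1$ and $e_M$. Thus, the probability that a burst starts at 1, and that the next $r$ bursts have given sizes, shapes, and dark times, is

$$\kappa\prod_{b=1}^{r}\beta_{k_b}Q_{k_b}(d\zeta^b)\prod_{b=1}^{r-1}\lambda e^{-\lambda y_b}dy_b,\qquad \kappa=\frac\alpha\lambda\,\mathbf E[e^{-\lambda X}]\,\mathbf E[e^{-\lambda X'}].\tag{11}$$

Here $\kappa>0$ does not depend on $M$.

All bursts are finite, so the total mass of (11) is the same for every $r$. Comparing $r=1$ with $r=2$ gives $\sum_k\beta_k=1$, and the common mass is $\kappa$. Spike 0 occupies exactly one position in exactly one burst, so stationarity gives $\kappa\sum_kk\beta_k=1$. This proves the opening assertions and (a).

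For (b), the cost of a burst is $\min_c\sum_i\varphi(c-s_i)$. This quantity is invariant under rotation, so it has the same law under $Q_k$ as under $P_k$. Now apply (a) to the cost for which rule (1) is optimal. Its bursts have the same size law $\beta_k$, and their shapes are also rotations of bridges with law $P_k$. Within such a burst, $W_i$ is a constant minus $s_i$. This gives (10). ∎

In particular, the law of the light pulse lengths and dark times is the same for every convex cost. Changing the cost changes only how this signal is coupled to the target.

## IV. Timing Distortion Metrics

In Sections IV-A to IV-C, the target is Poisson, $\tau$ is fixed, and $0<\rho<1$. By (3), $\nu_k$ has constant density $\lambda^ke^{-k\rho}$ on the simplex $\{\zeta\in H_k:\zeta_i\ge-\tau\}$, whose volume is $(k\tau)^{k-1}/(k-1)!$. Therefore,

$$\beta_k=\frac{e^{-k\rho}(k\rho)^{k-1}}{k!}.\tag{12}$$

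This is the Borel distribution, which has mean $1/(1-\rho)$. Under $P_k$, we can write

$$s_i=x_i-(i-1)\tau,\tag{13}$$

where $x_1=0$ and $x_2<\dots<x_k$ are $k-1$ independent uniform points of $[0,k\tau]$, listed in increasing order.

The size $J$ of the burst that contains a given spike has distribution

$$\pi_k=\Pr\{J=k\}=(1-\rho)k\beta_k.\tag{14}$$

The standard moments of the Borel distribution give

$$\mathbf EJ=\frac1{(1-\rho)^2},\qquad \mathbf EJ^2=\frac{1+2\rho}{(1-\rho)^4},\qquad \mathbf EJ^3=\frac{1+8\rho+6\rho^2}{(1-\rho)^6}.\tag{15}$$

### A. Single Spike Error

Let $\mu_\varphi=\mathbf E\,\varphi(e_0)$ be the mean cost per spike of the stationary optimal train.

**Theorem 3.** *For a Poisson target with $\rho<1$ and any cost $\varphi$,*

$$\Pr\{e_0\le y\}=\sum_{k\ge1}\pi_k\Pr\{c(s_1,\dots,s_k)\le y\},\tag{16}$$

*where the lists are given by (13). In particular:*

(a) *For $\varphi(e)=e^2$, the error has the law of*

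$$U_1+\dots+U_{J-1},\tag{17}$$

*where the $U_i$ are uniform on $[-\tau/2,\tau/2]$ and all variables are independent. Its mean square is*

$$\mu_2=\frac{\tau^2\rho(2-\rho)}{12(1-\rho)^2}.\tag{18}$$

(b) *For $\varphi(e)=a\max\{e,0\}+b\max\{-e,0\}$ with $a,b>0$,*

$$\mu_\varphi=\frac{\rho\tau}{1-\rho}\;\mathbf E\left[\frac{\min\{aJ,\,bJ'\}}{J+J'}\right],\tag{19}$$

*where $J$ and $J'$ are independent with law (14).*

*Proof.* For a nonnegative function $g$, Theorem 2 and stationarity give

$$\mathbf E\,g(e_0)=(1-\rho)\sum_k\beta_k\,\mathbf E_{Q_k}\sum_{i=1}^k g\big(c(s)-s_i\big).$$

The inner sum is invariant under rotation, so we may replace $Q_k$ by $P_k$. Its $k$ terms then have equal expectations. Since $s_1=0$, we obtain (16).

(a) The center is now the arithmetic mean. By (13),

$$c(s)=\sum_{i=2}^k\Big(\frac{x_i}{k}-\frac\tau2\Big).$$

Sorting does not change this sum, so it has the law of a sum of $k-1$ independent uniforms on $[-\tau/2,\tau/2]$. This proves (17). Its variance is $\tau^2(\mathbf EJ-1)/12$, which is (18).

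(b) For $1\le j<k$, put $l=k-j$. Let $G_j$ be the distance between the $j$th and $(j+1)$th smallest of $s_1,\dots,s_k$. This interval contributes $ajG_j$ to the cost if it lies below $c$, and $blG_j$ if it lies above $c$. Since $aj-bl$ increases with $j$, one choice of $c$ attains the smaller contribution for every $j$. The burst cost is therefore

$$\sum_{j=1}^{k-1}\min\{aj,bl\}\,G_j.\tag{20}$$

We use two classical facts about partial sums $S_0=0,S_1,\dots,S_n$ of integrable exchangeable increments. First, their $(j+1)$th smallest value has the law of

$$\max_{0\le i\le j}S_i+\min_{0\le i\le n-j}(S_{j+i}-S_j);$$

see [16], [17]. Second, $\mathbf E\max_{0\le i\le j}S_i=\sum_{i=1}^j\mathbf E[S_i^+]/i$; see [13].

Apply these facts with $S_i=s_{i+1}$ and $n=k-1$. The bridge increments are exchangeable and sum to zero, so $S_l$ has the law of $-S_j$. Hence

$$\mathbf EG_j=\frac{\mathbf ES_j^+}{j}+\frac{\mathbf ES_l^-}{l}=\frac{k}{jl}\,\mathbf ES_j^+.$$

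We have $S_j=\tau(kB-j)$, where $B$ has the $\mathrm{Beta}(j,l)$ law. The derivative of $x^j(1-x)^l$ is $(j-kx)x^{j-1}(1-x)^{l-1}$. Integrating from $j/k$ to $1$ therefore gives

$$\mathbf EG_j=\tau\binom kj\frac{j^jl^l}{k^k}.$$

By (12) and (14),

$$(1-\rho)\beta_k\,\mathbf EG_j=\frac{\rho\tau}{1-\rho}\cdot\frac{\pi_j\pi_l}{j+l}.$$

Multiplying by $\min\{aj,bl\}$ and summing over $j,l\ge1$ proves (19). ∎

### B. Total Sequence Error

In [3], the total distortion was approximated by a normal law with independent delays. Theorem 2 lets us account for the dependence exactly.

**Theorem 4.** *Consider a Poisson target with $\rho<1$, and a cost with at most polynomial growth on $[0,\infty)$. As $M\to\infty$, we have $\mathbf Ed_M/M\to\mu_\varphi$ and*

$$\frac{d_M-M\mu_\varphi}{\sqrt M}\ \Rightarrow\ \mathcal N(0,V_\varphi),\qquad V_\varphi=(1-\rho)\,\mathbf E(Y-\mu_\varphi K)^2,\tag{21}$$

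*where $(K,Y)$ has law (10). For the squared error,*

$$V_2=\frac{\tau^4\rho\,(9+12\rho-\rho^2)}{180\,(1-\rho)^6}.\tag{22}$$

*Proof.* A bridge of size $k$ has range at most $k\tau$, so $Y\le K\varphi(K\tau)$. The law (12) has an exponential tail. Thus, $K$ and $Y$ have finite moments of all orders. Moreover, $\mu_\varphi=(1-\rho)\mathbf EY$, so $Y-\mu_\varphi K$ has mean zero.

By Theorem 2 and stationarity, the bursts after the one containing spike 0 are i.i.d. The number of them that end by spike $M$, divided by $M$, tends to $1-\rho$. Anscombe's theorem gives the normal limit in (21) for the sum of $Y_b-\mu_\varphi K_b$ over these bursts.

This sum differs from $d_M-M\mu_\varphi$ only through the pieces containing spikes $1$ and $M$. The difference is at most the total cost of these pieces plus $\mu_\varphi$ times their total length. Each piece is finite and has a law that does not depend on $M$. The difference is therefore bounded in probability, which proves (21).

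The stationary train restricted to $1,\dots,M$ is feasible, so $\mathbf Ed_M\le M\mu_\varphi$. Convergence in probability and Fatou's lemma give the matching lower bound on the limit.

For the squared error, the cost of a bridge is $k^{-1}\sum_{i<j}(s_j-s_i)^2$. Put $D_{ij}=x_j-x_i$. Expanding the squares and using $2\sum_{i<j}(j-i)D_{ij}=k\sum_{i<j}D_{ij}$ gives

$$Y=\text{constant}-\frac1k\sum_{i<j}D_{ij}(k\tau-D_{ij}).$$

Up to scale and an additive constant, this is Watson's statistic [18].

The sum is symmetric in the points and invariant under rotation of a circle of length $k\tau$. We may therefore evaluate it on $k$ independent uniform points of that circle. Its terms are then pairwise independent. Each has the law of $(k\tau)^2U(1-U)$ with $U$ uniform on $[0,1]$, and $\operatorname{Var}(U(1-U))=1/180$. Together with the proof of Theorem 3(a), this gives

$$\mathbf E[Y\mid K=k]=\frac{\tau^2k(k-1)}{12},\qquad \operatorname{Var}(Y\mid K=k)=\frac{\tau^4k^3(k-1)}{360}.$$

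Consequently,

$$\frac{V_2}{\tau^4}=\frac{\mathbf E[J^2(J-1)]}{360}+\frac{\mathbf E[J(J-\mathbf EJ)^2]}{144}.$$

By (15), the two numerators are $(8\rho+9\rho^2-2\rho^3)/(1-\rho)^6$ and $(4\rho+6\rho^2)/(1-\rho)^6$. Adding the two terms gives (22). ∎

### C. Filter-Based Metric with a Long Kernel

The second metric in [3] is the $L^2$ distance between filtered trains. For two trains of $M$ spikes, let $Z(t)$ be the number of target spikes minus the number of generated spikes up to time $t$. A rectangular kernel of unit height and length $L$ gives the filtered difference $Z(t)-Z(t-L)$. Once $L$ exceeds the combined span of the trains, the squared distance is $2\int Z(t)^2dt$.

This integral is not a sum of costs of individual errors. Its minimum nevertheless has that form.

**Proposition 1.** *For every target of $M$ spikes, the minimum of $\int Z^2dt$ over feasible trains of $M$ spikes equals (2) with the convex cost*

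$$\varphi_\square(e)=|e|+2\sum_{l\ge1}(|e|-l\tau)^+.\tag{23}$$

*Proof.* For integer $z$, we have $z^2=|z|+2\sum_{l\ge1}(|z|-l)^+$. Counting indices shows that, for $l\ge0$,

$$\int(|Z|-l)^+dt=\sum_{i>l}(v_{i-l}-u_i)^++\sum_{i\le M-l}(u_i-v_{i+l})^+.\tag{24}$$

Call a feasible train *enclosing* if every burst $p,\dots,q$ satisfies $v_p\le u_p$ and $u_q\le v_q$. Consider an index $i$ in a burst of such a train. If $i-l\ge p$, then $v_{i-l}-u_i=e_i-l\tau$. If $i-l<p$, then $(e_i-l\tau)^+=0$, and the corresponding term in the first sum of (24) is zero or absent. The second sum is treated symmetrically. Hence $\int Z^2dt=\sum_i\varphi_\square(e_i)$ for enclosing trains.

It remains to show that both problems have enclosing minimizers. For $\varphi_\square$, this is Lemma 1(b). The integral has a minimizer because it is continuous and at least $\sum_i|e_i|$. If a burst of that minimizer had $v_p>u_p$, then $Z\ge1$ just before $v_p$. Firing that spike slightly earlier would be feasible and would lower the integral. The case $v_q<u_q$ is symmetric. ∎

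Thus, Theorem 4 gives the mean and the normal limit for this metric. The cost (23) is the linear interpolation of $e^2/\tau$ between multiples of $\tau$, so the mean per spike lies between $\mu_2/\tau$ and $\mu_2/\tau+\tau/4$.

### D. Renewal Targets Near Saturation

We now drop (E). Let the target intervals be i.i.d. with any fixed law of mean $m$ and variance $\sigma^2\in(0,\infty)$. Put $\delta=m-\tau>0$. The construction of the stationary optimal train in Section III-C still applies.

**Theorem 5.** *Let $\tau\uparrow m$. For the squared error,*

$$\frac{\delta\,e_0}{\sigma^2}\ \Rightarrow\ \frac{N_1N_2}{\sqrt{12}},\qquad \mathbf Ee_0^2\sim\frac{\sigma^4}{12\,\delta^2},\tag{25}$$

*where $N_1$ and $N_2$ are independent standard normal variables. For the absolute error,*

$$\mathbf E|e_0|\sim\Big(\frac12-\frac1\pi\Big)\frac{\sigma^2}{\delta}.\tag{26}$$

*Proof.* We first treat Poisson targets and then compare a general target with a Poisson one.

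*Poisson targets.* Here $\delta/\sigma^2=\lambda(1-\rho)$. Stirling's formula gives, as $k\to\infty$ and uniformly in $\rho$,

$$\pi_k\sim\frac{1-\rho}{\rho}\,\frac{(\rho e^{1-\rho})^k}{\sqrt{2\pi k}}.$$

Since $\log(\rho e^{1-\rho})\sim-(1-\rho)^2/2$, Scheffé's lemma shows that $(1-\rho)^2J\Rightarrow N_1^2$. The central limit theorem applied to (17), together with (18), proves (25). For $a=b=1$, the expectation in (19) tends to

$$\mathbf E\,\frac{\min\{N_1^2,N_2^2\}}{N_1^2+N_2^2}=\frac4\pi\int_0^{\pi/4}\sin^2\theta\,d\theta=\frac12-\frac1\pi,$$

which proves (26).

*Tail bound.* For a general target, rescale the walk as $\hat s_i=\delta(s_i-s_0)/\sigma^2$. Both costs are homogeneous, so the fit of $\hat s$ at 0 is $\hat e=\delta e_0/\sigma^2$. By Lemma 1(b), the fit at 0 on any interval containing 0 lies in $[-R',R]$, where

$$R=\sup_{i\le0}\hat s_i,\qquad R'=-\inf_{i\ge0}\hat s_i.$$

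Put $\gamma=\delta/(2\sigma^2)$. For small $\delta$, we have $\delta\le\sigma$ and $-\gamma\xi_i\le\gamma m\le1$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbf Ee^{-\gamma\xi_i}\le1-\gamma\delta+\gamma^2(\sigma^2+\delta^2)\le1.$$

The maximal inequality for nonnegative supermartingales now gives

$$\Pr\{R\ge B\}=\Pr\{R'\ge B\}\le e^{-B/2}.\tag{27}$$

Thus, all powers of $\hat e$ are uniformly integrable.

*Reduction to a finite window.* Let $n=\lceil T\sigma^2/\delta^2\rceil$. Consider the event that $R,R'<B$, that $\hat s_i>B$ for all $i>n$, and that $\hat s_i<-B$ for all $i<-n$. By (27), this event fails with probability at most

$$4e^{-B/2}+2\Pr\{\hat s_n\le2B\}.$$

The mean and variance of $\hat s_n$ both tend to $T$. By Chebyshev's inequality, the failure probability can be made arbitrarily small, uniformly for small $\delta$, by choosing first $B$ and then $T$ large.

On this event, consider the fit on $[-n,n]$ and its burst containing 0. The center $\theta$ of this burst satisfies $|\theta|<B$. Now enlarge the window by any finite amount. By Lemma 1(a) and (d), the separate fit of everything to the right of the burst exceeds $\theta$. Likewise, the separate fit of everything to its left is below $\theta$. By Lemma 1(a), the burst and its center are unchanged. Hence the fit on $[-n,n]$ equals $\hat e$ at index 0.

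*Comparison.* Take a Poisson model with $1-\rho=\delta/\sigma$, so that its window has the same size $n$. By Donsker's theorem, both rescaled walks converge on this window to a two-sided Brownian motion with unit drift on $[-T,T]$. They can therefore be coupled so that their maximum difference on the window tends to zero in probability. By Lemma 1(e), the same holds for their fits.

It follows that the two models give asymptotically equal expectations to every bounded Lipschitz function of $\hat e$. By (27), this extends to $|\hat e|$ and $\hat e^{\,2}$. The Poisson limits therefore hold for the general target. ∎

The stationary delay of rule (1), on the same scale, is $R$. By Kingman's theorem [19], it converges to an exponential variable of mean $1/2$. By (27), its first and second moments both tend to $1/2$. The ratios of optimal distortion to delay-rule distortion therefore tend to $1/6$ for the squared error and $1-2/\pi$ for the absolute error.

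## V. Numerical Results

The values in this section are evaluations of the formulas above.

### A. Comparison with the Delay Rule

For a Poisson target, the Pollaczek–Khinchine formula [6] gives the moments of the stationary delay $W$ under rule (1):

$$\mathbf EW=\frac{\rho\tau}{2(1-\rho)},\qquad \mathbf EW^2=\frac{\tau^2\rho(2+\rho)}{6(1-\rho)^2}.$$

A simple improvement is to advance the entire output by $\mathbf EW$, which leaves the mean square error $\tau^2\rho(4-\rho)/(12(1-\rho)^2)$. Table I compares both strategies with the optimum (18), using the charging time $\tau=2$ ms from [3].

**Table I. Root mean square timing error, in ms.**

| $\lambda$ (s$^{-1}$) | $\rho$ | Delay rule | Delay rule, advanced | Optimal |
|---|---|---|---|---|
| 50 | 0.1 | 0.42 | 0.40 | 0.28 |
| 250 | 0.5 | 1.83 | 1.53 | 1.00 |
| 400 | 0.8 | 6.11 | 4.62 | 2.83 |
| 450 | 0.9 | 13.19 | 9.64 | 5.74 |

The optimal mean square error is a fraction $(2-\rho)/(4+2\rho)$ of that of the delay rule. It is also less than half that of the advanced rule at every load in $(0,1)$.

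### B. Examples and Consistency Checks

The identity in Theorem 2(b) holds only in distribution. Take $\tau=1$ and the squared error.

- For the target $(0,1.2,1.4)$, shifting the delay-rule bursts gives cost $24/75$, but the bursts collide. The true minimum is $26/75$.
- For the target $(0,0.2,1.8)$, shifting the single delay-rule burst gives cost $26/75$. The true minimum is $24/75$, and it is attained by splitting the burst.

For a stationary Poisson target, the losses from collisions and the gains from splitting balance exactly.

Two known formulas follow as special cases. First, taking $a=1$ and $b\to\infty$ in (19) gives the mean delay $\mathbf EW$ above, since $\mathbf E[J/(J+J')]=1/2$.

Second, if $\varphi$ is even, then time reversal shows that $X$ and $X'$ in (11) have the same law. With $\kappa=1-\rho$ and $\alpha/\lambda=e^{-\rho}$, an independent increment $\xi$ then satisfies

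$$\Pr\{\xi>X'\}=\sqrt{1-\rho}\;e^{-\rho/2}.$$

For the squared error, this is the probability that $\sum_{i=1}^n(u_i-u_0)>\tau n(n+1)/2$ for all $n\ge1$. It agrees with the formula of Vysotsky [9].

## VI. Conclusions

In this paper, we derived the law of the closest feasible spike train to a Poisson target, for every convex timing cost and with all spikes retained. Below saturation, the stationary optimal train consists of independent bursts. Their costs are distributed as those of delay-rule bursts shifted without regard to collisions. This gave the distribution of a single error, exact mean distortions, and the normal limit of the total distortion. Near saturation, the limits for the squared and absolute errors extend to all renewal targets with finite, nonzero interval variance.

Two parts of the problem posed in [3] are not addressed here. Skipping spikes, and using a filter kernel of fixed length, both make the objective nonconvex in the firing times. A burst of an optimal train then need not be optimal in isolation, so the decomposition in Section III does not apply. Skipping is of particular interest when $\rho\ge1$, where a neuron that keeps every spike cannot maintain a bounded mean timing error.
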